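# The Number of Stages in Network Approximation with a Single Repeated Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time networks in which a windowed input drives a tapped cascade of $p$ copies of one linear filter, followed by a memoryless nonlinear section. The filter is assumed to be stable and minimum phase, with a nonincreasing gain that eventually falls by at least a fixed amount per octave. For every such filter we determine how many stages are needed to approximate, to within $\epsilon$, all systems with a given finite memory and Lipschitz constant, on inputs of bounded amplitude and slope. The upper and lower bounds differ only by powers of $\log(1/\epsilon)$ in the accuracy and in the number of stages. The answer is given by a conformal invariant of the region in which the filter's phase lag exceeds $180^\circ$. When the filter has a limiting order, finite or infinite, we obtain an explicit error law with the exact constant in the exponent. It extends the Müntz–Jackson exponent from monomials to convolution powers. One filter in practical use gives a universal network that needs exponentially many stages.

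## 1. Introduction

A familiar model of a nonlinear system is a bank of linear filters followed by a memoryless map. Such models can approximate large classes of systems arbitrarily well [2]. Sandberg and Xu [12] showed, in discrete time, that the filters may be drawn from any "basic set," and that a basic set can be built from one impulse response. One of their constructions takes the convolution powers of a first-order response. The bank is then a tapped cascade of identical stages, the gamma memory of [3]. They also remarked that the number of dynamical elements needed for a given accuracy can depend considerably on the elements chosen. Their theorems do not estimate that number.

Here we estimate it, from both sides, for cascades. We work in continuous time, because a discrete window is finite dimensional and finitely many gamma stages recover it exactly. In continuous time a finite cascade always loses information, and the amount lost depends strongly on the filter.

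Two lines of earlier work are closest. The first asks whether the convolution powers of a function span $L_1(0,\alpha)$, or asks the related question of whether the convolution operator is unicellular. See Ginsberg and Newman [7], Frankfurt and Rovnyak [4], and Gamal' [5]. These questions are qualitative. The second is the Müntz–Jackson theory of Newman [9], [10]. If the exponents $\lambda_j$ are at least 2 apart, the error in approximating Lipschitz functions by combinations of $1,t^{\lambda_1},\dots,t^{\lambda_p}$ is of order $\exp(-2\sum_{j\le p}1/\lambda_j)$. This applies to the responses $t^{d-1}e^{-t}$, whose convolution powers are damped monomials. We know of no earlier two-sided estimate for a general class of filters whose powers have no such explicit form.

Theorem 1 gives one for all minimum-phase filters with monotone gain and a positive rate of roll-off. It requires neither positivity of the impulse response nor an asymptotic formula for the transfer function. Theorem 2 evaluates the estimate for filters having a limiting order, and recovers Newman's exponent with $\lambda_j$ determined by the filter. A criterion for universality is a by-product.

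We use three standard tools: the reduction of a recovery problem to inputs that produce no measurements, Laplace transforms taken modulo $e^{-\alpha s}$ as in the theory of finite convolution operators, and the extremal length method of Ahlfors and Beurling [1], [6]. The main step is to find two analytic functions on essentially the same domain, one controlling the upper bound and one the lower. The proofs are in the Appendix.

## 2. Approximation by a cascade of identical filters

### 2.1. *Preliminaries.*

Let $U$ be the set of functions $u:\mathbb R\to[-1,1]$ that vanish for $t\le0$ and have Lipschitz constant at most 1. Fix $\alpha>0$. Let $U_\alpha$ be the set of functions $[0,\alpha]\to[-1,1]$ with Lipschitz constant at most 1. It is compact in the sup norm $\|\cdot\|$. For $u\in U$, define $u_t\in U_\alpha$ by $u_t(\tau)=u(t-\tau)$. Every element of $U_\alpha$ arises in this way.

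A *system with memory* $\alpha$ is a map $G$ of the form $(Gu)(t)=G_\alpha u_t$, where $G_\alpha:U_\alpha\to\mathbb R$ is continuous. We write $G\in\mathcal L_\alpha$ if $|G_\alpha v-G_\alpha w|\le\|v-w\|$ for all $v,w$.

Let $h$ be a real, locally integrable function on $[0,\infty)$, and put $h_1=h$ and $h_{j+1}=h_j*h$. For $v\in U_\alpha$, the outputs of the cascade with $p\ge1$ stages are

$$y(v)=\Big(v(0),\ \int_0^\alpha h_1v,\ \dots,\ \int_0^\alpha h_pv\Big).$$

The *error of the $p$-stage network* is

$$E_p=\sup_{G\in\mathcal L_\alpha}\ \inf_F\ \sup_{u\in U,\ t\ge0}\big|(Gu)(t)-F[y(u_t)]\big| ,$$

where $F$ ranges over the continuous maps $\mathbb R^{p+1}\to\mathbb R$. As in [12], one may restrict $F$ to polynomials, to lattice maps of affine functions, or to any other class dense on compact sets, without changing $E_p$. We count stages only, not the size of $F$.

We call $h$ *admissible* if $h\in L_1(0,\infty)$ and its Laplace transform $H$ meets the following conditions.

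1. $H$ is minimum phase, that is, an outer function in $\Pi=\{s:\operatorname{Re}s>0\}$.
2. The gain $|H(i\omega)|$ is nonincreasing for $\omega\ge0$.
3. For some $\beta>0$, the function $\omega^\beta|H(i\omega)|$ is nonincreasing for large $\omega$.

A nonzero constant factor does not affect $E_p$, so we take $H(0)=1$. Let $\varphi=-\log H$, chosen real on the positive axis. Then $\operatorname{Re}\varphi$ is the attenuation and $\operatorname{Im}\varphi$ is the phase lag. Set

$$N(s)=s\varphi'(s),\qquad n(\sigma)=1/\varphi'(\sigma)\quad(\sigma>0).$$

The number $N(\sigma)$ is the order of the filter at the scale $\sigma$. For rational $H$ it tends to the relative degree. The function $n$ increases to infinity.

The region that controls the approximation is

$$W=\{s\in\Pi:\operatorname{Im}\varphi(s)>\pi\}.$$

Let $0<r<\sigma$. If some circle $|s|=b$ with $r\le b\le\sigma$ misses $W$, put $\ell(r,\sigma)=\infty$. Otherwise $W\cap\{r<|s|<\sigma\}$ is a quadrilateral. Its sides are two circular arcs, a segment of the imaginary axis, and part of the curve $\operatorname{Im}\varphi=\pi$. We then let $\ell(r,\sigma)$ be the extremal distance between the arcs. Thus the quadrilateral maps conformally onto $(0,\ell)\times(0,1)$, with the arcs going to the vertical sides. Equivalently, $\ell$ is the resistance of a uniform conducting sheet of this shape.

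Finally, define

$$\sigma_r=\sup\Big(\{r\}\cup\Big\{\sigma>r:\ \ell(r,\sigma)\le\frac2\pi\log\sigma\Big\}\Big),\qquad P(r)=n(\sigma_r),$$

with $P(r)=\infty$ if $\sigma_r=\infty$.

### 2.2. *The number of stages.*

Our main result is that, apart from logarithms, $P(r)$ stages are necessary and sufficient for accuracy $1/r$.

**Theorem 1.** *Let $h$ be admissible and let $\alpha>0$. There is a constant $C$, depending only on $h$ and $\alpha$, such that the following hold for all $r\ge C$.*

(i) *If $p\le P(r)/(\log r)^3$, then $E_p\ge\dfrac1{r(\log r)^3}$.*

(ii) *If $p\ge C\,P(r)$, then $E_p\le\dfrac{C\log r}{r}$.*

No bank of $p$ linear filters has error smaller than a constant times $1/p$ (see (5) below). If the circle $|s|=r$ misses $W$, then $P(r)=n(r)=O(r)$. Thus an admissible filter whose phase lag never exceeds $180^\circ$ gives a cascade that is optimal among all filter banks, to within a logarithm. For the other admissible filters, Theorem 1 measures the cost of the excess lag.

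## 3. Rates of approximation

Define $\lambda_j$ by $n(\lambda_j)=j$, that is, by

$$-\,j\,H'(\lambda_j)=H(\lambda_j).$$

For the finitely many $j\le n(1)$, put $\lambda_j=1$ instead.

**Theorem 2.** *Let $h$ be admissible, and suppose that $N(\sigma)\to d$ as $\sigma\to\infty$, where $0<d\le\infty$. Then, for each $\alpha>0$,*

$$\log\frac1{E_p}=(2+o(1))\sum_{j=1}^p\frac1{\max(\lambda_j,\,2j)}+O(1),\qquad p\to\infty .$$

*In particular, $E_p=p^{-\min(1,\,2/d)+o(1)}$ when $d$ is finite.*

The next statement does not require $N$ to have a limit.

**Corollary 1.** *Let $h$ be admissible and let $\alpha>0$. The networks $F[y(u_t)]$ approximate every system with memory $\alpha$ uniformly and arbitrarily well if and only if $\sum_j1/\lambda_j=\infty$.*

When the series diverges, the approximation extends at once to uniform limits of finite-memory systems, provided that the window may depend on the accuracy, as it does in [12].

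The following examples are verified in Section A.6.

**Example 1.** If $H$ is any real rational function of relative degree $d\ge1$, then $E_p=p^{-\min(1,2/d)+o(1)}$. Stages of relative degree one or two attain the optimal exponent. Stages of relative degree six require $\epsilon^{-3+o(1)}$ copies for accuracy $\epsilon$.

**Example 2.** Let $b>1$ and $H(s)=\prod_{k\ge1}(1+s/b^k)^{-1}$. Up to a time scale, this is Lindeberg's time-causal limit kernel [8]. The network is universal, but

$$E_p=(\log p)^{-2\log b+o(1)} .$$

Accuracy $\epsilon$ therefore requires $\exp\big(\epsilon^{-1/(2\log b)+o(1)}\big)$ stages.

**Example 3.** If $b^k$ in Example 2 is replaced by $\exp(k/\log(k+2))$, the network is still universal, and $E_p=(\log\log p)^{-2+o(1)}$.

**Example 4.** For the diffusive line $H(s)=e^{-\sqrt s}$ we have $\lambda_j=j^2/4$ for large $j$, and $E_p$ does not tend to zero. The incompleteness of these particular kernels is classical. A change of variable reduces it to Müntz's theorem with the exponents $j^2$ (cf. [7]).

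We do not know the exact logarithmic factors in Theorem 1. Filters that are not admissible, and cannot be made so by the damping described in Section A.6, are not covered.

## Appendix

Throughout, $C$ and $c$ are positive constants that depend only on $h$ and $\alpha$ and may change from line to line. We write $\zeta=x+iy$. The classical facts used about extremal length, harmonic measure and subharmonic functions can be found in [1], [6], [11].

### A.1. *Properties of admissible filters.*

The function $a(\omega)=-\log|H(i\omega)|$ is continuous and nondecreasing on $[0,\infty)$, with $a(0)=0$. Since $H$ is outer, $\operatorname{Re}\varphi$ is the Poisson integral of $a(|\omega|)$. The harmonic measure of $\{i\tau:|\tau|>\omega\}$ at $s$ is $(2/\pi)\operatorname{Re}\arctan(s/\omega)$. Hence

$$\varphi(s)=\frac2\pi\int_0^\infty\arctan\frac s\omega\,da(\omega),\qquad \varphi'(s)=\int_0^\infty\frac{d\nu(\omega)}{s^2+\omega^2},\tag{1}$$

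where $d\nu=(2/\pi)\,\omega\,da$. We have $\int d\nu/(1+\omega^2)<\infty$, and $d\nu\ge(2\beta/\pi)\,d\omega$ for large $\omega$.

**Lemma 1.**

(a) *$n(\sigma)$ increases to infinity and $n(\sigma)/\sigma^2$ decreases. Consequently $N(\sigma)/2\le\varphi(2\sigma)-\varphi(\sigma)\le N(\sigma)$.*

(b) *$\operatorname{Re}N>0$ in $\Pi$. For $\operatorname{Re}s\ge1/2$ we have $\operatorname{Re}N(s)\ge c$ and $c/|s|\le|\varphi'(s)|\le C|s|$.*

(c) *For $b>0$, $\operatorname{Re}\varphi(b+i\tau)$ is strictly increasing in $\tau\ge0$. Its derivative is at least $c\tau^{-3}$ when $b=1$ and $\tau\ge1$. For $|s|\ge1$,*
$$\beta\log|s|-C\le\operatorname{Re}\varphi(s)\le C|s| .$$

(d) *$\varphi$ is univalent. Let $\psi$ be its inverse. Each vertical section of $\Omega=\varphi(\Pi)$ is an interval symmetric about the real axis, and on it $\operatorname{Re}\psi$ decreases as $|y|$ increases.*

*Proof.* Part (a) follows directly from (1).

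By (1), $\operatorname{Re}N$ is a constant times the Poisson integral of the even extension of $\nu$. This gives the lower bounds in (b). The upper bound follows from $|s^2+\omega^2|\ge c(1+\omega^2)/|s|$, which holds for $\operatorname{Re}s\ge1/2$.

The derivative in (c) is
$$-\operatorname{Im}\varphi'(s)=2b\tau\int|s^2+\omega^2|^{-2}d\nu ,$$
which gives the first two assertions. The lower bound for $\operatorname{Re}\varphi$ is the Poisson integral of the inequality $a(\omega)\ge\beta\log|1+i\omega|-C$. For the upper bound, (1) gives
$$\operatorname{Re}\varphi(s)\le a(2|s|)+C|s|\int_{2|s|}^\infty\frac{da}{\omega}\le C|s| .$$

The map $z\mapsto\varphi(e^z)$ is defined on a convex strip and its derivative has positive real part. It is therefore univalent. Let $x=\varphi(\sigma)$. By (c), the level set $\operatorname{Re}\varphi=x$ has exactly one point $b+i\tau$ with $\tau\ge0$ for each $b\in(0,\sigma]$, and none for $b>\sigma$. These points form a curve starting at $\sigma$. Along it $\operatorname{Im}\varphi$ is injective, and hence monotone. Symmetry now gives (d). □

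By (d), the image of the half-plane $\operatorname{Re}s>1$ has the form

$$\Omega_1=\{\zeta:\ x>\varphi(1),\ |y|<Y(x)\},$$

where $Y$ is continuous. On $\overline{\Omega_1}$ we have $|(\log\psi)'|=1/|N\circ\psi|\le C$. Therefore

$$|\psi(\zeta)|\le C|\psi(\zeta')|\quad\text{if }\zeta,\zeta'\in\overline{\Omega_1},\ \operatorname{Re}\zeta=\operatorname{Re}\zeta',\ |\zeta-\zeta'|\le2\pi .\tag{2}$$

We next describe $W$. Since
$$\frac{\partial}{\partial\theta}\operatorname{Im}\varphi(e^{t+i\theta})=\operatorname{Re}N(e^{t+i\theta})>0,$$
the circle $|s|=e^t$ meets $W$ in an arc $\theta_0(t)<\arg s<\pi/2$. We put $\theta_0(t)=\pi/2$ when the arc is empty. Where $\theta_0<\pi/2$, it is real analytic and $\theta_0'=-\operatorname{Im}N/\operatorname{Re}N$, evaluated at $e^{t+i\theta_0}$. If $\ell(r,\sigma)$ is finite, then

$$\int_{\log r}^{\log\sigma}\frac{dt}{1-2\theta_0/\pi}\ \le\ \frac\pi2\,\ell(r,\sigma)\ \le\ \int_{\log r}^{\log\sigma}\frac{1+\theta_0'^2}{1-2\theta_0/\pi}\,dt .\tag{3}$$

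The left inequality is the length–area inequality in the coordinates $(t,\theta)$. For the right one, recall that $\ell$ is the least Dirichlet integral of a function equal to 0 and 1 on the two noncircular sides, and use the function $(\pi/2-\theta)/(\pi/2-\theta_0(t))$.

When $\zeta\pm\pi i\in\Omega$, write

$$s^*(\zeta)=\psi(x+i|y|+\pi i).$$

Suppose that $\ell=\ell(r,\sigma)$ is finite. Let $\chi$ map $(0,\ell)\times(0,1)$ conformally onto the quadrilateral, with the left side going to $|s|=r$ and the bottom to $\operatorname{Im}\varphi=\pi$. By reflection, $\zeta(z)=\varphi(\chi(z))-\pi i$ extends to a conformal map

$$\mathcal R=(0,\ell)\times(-1,1)\ \longrightarrow\ \{\zeta:\ \zeta\pm\pi i\in\Omega,\ r<|s^*(\zeta)|<\sigma\}.\tag{4}$$

We need two estimates of harmonic measure in $\mathcal R$, for $\ell\ge4$.

* A vertical side has harmonic measure at most $(4/\pi)e^{-\pi X/2}$ at distance $X$ from it. This follows by comparison with a half-strip.
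* A real segment of length 1 in $[1,\ell-1]$, viewed as a slit, has harmonic measure at least $ce^{-\pi\ell/2}$ at $z=1$. Indeed, the measure is at least $c\cos(\pi\operatorname{Im}z/2)$ on the vertical line through the midpoint of the slit. To the left of that line, compare it with a multiple of $\operatorname{Re}\sinh(\pi z/2)$.

### A.2. *Inputs that the cascade does not see.*

Call $g:[0,\alpha]\to\mathbb R$ *invisible* if its Lipschitz constant is at most 1, $g(0)=0$, and $\int_0^\alpha h_jg=0$ for $1\le j\le p$. Let $\rho_p$ be the supremum of $\|g\|$ over all invisible $g$. We claim that

$$c\rho_p\le E_p\le2\rho_p,\qquad \frac{\alpha}{2(p+1)}\le\rho_p\le\alpha .\tag{5}$$

If $g$ is invisible, then $0$ and $g/\max(1,\alpha)$ belong to $U_\alpha$ and have the same outputs. The choice $G_\alpha v=\|v\|$ gives $E_p\ge c\rho_p$.

For any continuous $G_\alpha$, consider the continuous maps

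$$F_M(\xi)=\min_{w\in U_\alpha}\big[G_\alpha w+M|\xi-y(w)|\big].$$

Clearly $F_M[y(v)]\le G_\alpha v$. By compactness, the upper limit as $M\to\infty$ of the uniform error is at most
$$\sup\{|G_\alpha v-G_\alpha w|:y(v)=y(w)\}.$$
For such a pair, $(v-w)/2$ is invisible. Thus $E_p\le2\rho_p$. These arguments also show that every system with memory $\alpha$ can be approximated arbitrarily well if and only if $\rho_p\to0$.

Finally, divide $[0,\alpha]$ into $p+1$ equal intervals and place a tent function with slopes $\pm1$ on each. Some combination of the tents, with largest coefficient 1 in modulus, meets the $p$ linear conditions. This gives the lower bound for $\rho_p$, for any $p$ filters. The upper bound is obvious.

### A.3. *Proof of Theorem 1(i).*

The idea is that a polynomial in $H$ takes equal values at the two points $\psi(\zeta\pm\pi i)$. We show that this relation survives, approximately, when the corresponding impulse response is cut off at time $\alpha$.

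Put $L=\log r$ and $r'=rL^{5/2}$. By (5), it suffices to prove that $\rho_p\ge c/r'$ for large $r$. Choose a finite $\sigma\ge r$ such that $n(\sigma)\ge pL^3/2$, and such that either $\sigma=r$ or $\ell(r,\sigma)\le(2/\pi)\log\sigma$.

Let $K$ be a large constant. If $\sigma\le Kr'$, then $p\le C\sigma\le Cr'$ by Lemma 1(b), and (5) gives the result. Assume therefore that $\sigma>Kr'$, and put $\ell=\ell(r',\sigma)$. By (3), $\ell\ge4$. The serial rule $\ell(r,\sigma)\ge\ell(r,r')+\ell(r',\sigma)$, together with (3), gives

$$\sigma e^{-\pi\ell/2}\ge r'/r=L^{5/2}.\tag{6}$$

*Step 1: two maps with the same transfer value.* Using (4) for the radii $r'$ and $\sigma$, define
$$s_\pm(z)=\psi(\zeta(z)\pm\pi i).$$
These are analytic maps $\mathcal R\to\Pi$. They are conjugate to each other for real $z$, and $H(s_+)=H(s_-)$.

The function $\log s_+$ has bounded imaginary part. Its real part is constant on the upper half of each vertical side, so it extends by reflection across those halves. Its derivative is therefore bounded by an absolute constant on the line $\operatorname{Im}z=1/2$ and on $[1,\ell-1]\times[0,1/2]$. Hence, with an absolute constant $C_0$,

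$$r'\le|s_+(1)|\le C_0r',\qquad |s_+(\ell-2)|\ge\sigma/C_0 .$$

By (3) and the choice of $\sigma$,

$$\int_{\log r}^{\log\sigma}\Big(\frac1{1-2\theta_0/\pi}-1\Big)dt\le L .$$

Every unit subinterval thus contains a point at which $\cos\theta_0\ge1-2\theta_0/\pi\ge1/(1+L)$. If $K\ge eC_0^2$, it follows that $\operatorname{Re}s_+(z_1)\ge c\sigma/L$ for some $z_1\in[1,\ell-2]$. By Harnack's inequality, for a suitable $\sigma_1=c\sigma/L$,

$$\operatorname{Re}s_\pm\ge2\sigma_1\quad\text{on }[z_1,z_1+1].\tag{7}$$

Lemma 1(a) gives $p/n(\sigma_1)\le CL^2p/n(\sigma)\le C/L$. Since $N(\sigma_1)\ge c$, we obtain

$$p\,(1+N(\sigma_1))=o(\sigma_1),\qquad r\to\infty .\tag{8}$$

*Step 2: approximation of a step function.* Put $s_0=s_+(1)$ and $\tau=1/|s_0|$. For $t\ge0$, let $k_j(t)=\int_t^\alpha h_j$. If $g$ is Lipschitz and $g(0)=0$, then
$$\int_0^\alpha h_jg=\int_0^\alpha k_jg',\qquad g(\tau)=\int_0^\tau g' .$$
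By duality, there is a real combination $k=\sum_{j\le p}c_jk_j$ such that

$$k=1_{[0,\tau]}+\eta\ \text{ on }(0,\alpha),\qquad \int_0^\alpha|\eta|\le\rho_p .$$

Write $\hat\eta(s)=\int_0^\alpha\eta(t)e^{-st}dt$, and set

$$f(s)=s\int_0^\alpha k(t)e^{-st}dt=1-e^{-\tau s}+s\hat\eta(s).$$

Then $|f(s)|\le C|1+s|$ in $\Pi$. Let $q(w)=k(0)-\sum_jc_jw^j$. Because $k(\alpha)=0$,

$$q(H(s))-f(s)=\int_\alpha^\infty k'(t)e^{-st}dt .$$

Thus $e^{\alpha s}(q(H)-f)$ is bounded in $\Pi$. Let $B$ be the maximum of $|q(w)|$ for $|w|\le H(\sigma_1)$. Lemma 1(c) and the maximum principle give

$$|q(H(s))-f(s)|\le(B+C)\,|1+s|\,e^{-\alpha(\operatorname{Re}s-\sigma_1)},\qquad\operatorname{Re}s\ge\sigma_1 .\tag{9}$$

In particular, $|q|\le C\sigma_1(1+Be^{-\alpha\sigma_1})$ on the interval $[H(3\sigma_1),H(2\sigma_1)]$. By Lemma 1(a) and (b), that interval has length at least $ce^{-N(\sigma_1)}H(\sigma_1)$. The Chebyshev–Bernstein bound for the growth of a polynomial away from an interval yields

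$$B\le\big(Ce^{N(\sigma_1)}\big)^p\,C\sigma_1\big(1+Be^{-\alpha\sigma_1}\big).$$

With (8), this gives $B\le e^{o(\sigma_1)}$.

*Step 3: propagation of smallness.* The function

$$\Delta(z)=\frac{f(s_+(z))-f(s_-(z))}{(1+s_+(z))(1+s_-(z))}$$

is analytic and bounded by $C$ in $\mathcal R$. Since $q(H(s_+))=q(H(s_-))$, (7) and (9) give $|\Delta|\le Ce^{-\alpha\sigma_1/2}$ on $[z_1,z_1+1]$. By the two-constants theorem and (6),

$$|\Delta(1)|\le C\exp\big(-c\sigma_1e^{-\pi\ell/2}\big)\le C\exp(-cL^{3/2}).\tag{10}$$

On the other hand, $|\operatorname{Im}(s\hat\eta(s))|\le C\rho_p\operatorname{Im}s$ in the first quadrant. For $\arg s\ge\pi/4$ this is immediate. For $\arg s\le\pi/4$ it follows from Cauchy's estimate for the derivative, because $s\hat\eta(s)$ is real on the real axis. Also,
$$\operatorname{Im}(1-e^{-\tau s_0})\ge c\tau\operatorname{Im}s_0 .$$
Finally, $\operatorname{Im}s_0\ge c/|s_0|$, by Lemma 1(b) and the equation $\operatorname{Im}\varphi(s_0)=\pi$.

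Suppose that $\rho_p$ were less than a sufficiently small constant times $\tau$. Then
$$|\Delta(1)|=\frac{2|\operatorname{Im}f(s_0)|}{|1+s_0|^2}\ge c|s_0|^{-4}\ge e^{-5L},$$
which contradicts (10) for large $r$. Hence $\rho_p\ge c\tau\ge c/r'$. □

### A.4. *Proof of Theorem 1(ii).*

Put $\sigma=2\sigma_r$ and $\ell=\ell(r,\sigma)$. Then $\sigma e^{-\pi\ell/2}\le1$ and $n(\sigma)\le4P(r)$. Let $g$ be invisible, and set

$$\Gamma(s)=\int_0^\alpha g(t)e^{st}dt .$$

Integration by parts gives $|\Gamma(s)|\le Ce^{\alpha\operatorname{Re}s}/(1+|s|)$ for $\operatorname{Re}s\ge0$. We will improve this to

$$|\Gamma(s)|\le r^C\qquad(\operatorname{Re}s\ge0,\ |s|\le cr).\tag{11}$$

Define $D=(\Gamma\circ\psi)\,\psi'$ on $\Omega_1$, and $D=0$ elsewhere. By Lemma 1(b), $|D|\le Ce^{\alpha\operatorname{Re}\psi}$ on $\Omega_1$.

Invisibility makes the sum of $D$ over a vertical progression of step $2\pi i$ nearly vanish. Half of that sum can then be estimated from either end, and we apply the maximum principle to it.

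*Step 1: the full sum.* Let $b\ge1$. The product $\Gamma H^j$ is integrable on the line $\operatorname{Re}s=b$. It is the two-sided transform of a continuous correlation function of $h_j$ and $g$. Fourier inversion at zero gives

$$\frac1{2\pi i}\int_{\operatorname{Re}s=b}\Gamma H^j\,ds=\int_0^\alpha h_jg .$$

Hence, whenever $x<\varphi(b)$,

$$T(\zeta):=\frac1{2\pi i}\int_{\operatorname{Re}s=b}\frac{\Gamma(s)\,ds}{1+e^{\varphi(s)-\zeta}}=\sum_{j>p}(-1)^{j-1}e^{j\zeta}\int_0^\alpha h_jg .\tag{12}$$

Since $b$ is arbitrary, $T$ is entire.

Let $\sigma'=K\sigma$, where the constant $K$ is fixed in Step 3, and take $b=2\sigma'$. For $x\le\varphi(\sigma')$, Lemma 1 shows that the $j$th term is at most
$$Ce^{x-\varphi(\sigma')}\exp\big(C\sigma'-(j-1)N(\sigma')/2\big).$$
We have $N(\sigma')\ge c$ and $\sigma'/N(\sigma')=n(\sigma')\le4K^2P(r)$. If the constant in the hypothesis $p\ge CP(r)$ is large enough, then

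$$|T(\zeta)|\le Ce^{x-\varphi(\sigma')},\qquad x\le\varphi(\sigma').\tag{13}$$

*Step 2: the half sums.* Let $x_0=\operatorname{Re}\varphi(1+2i)$. For $x>x_0$, let $I_+(\zeta)$ and $I_-(\zeta)$ be the integrals as in (12), taken over the upper and lower halves of the line $\operatorname{Re}s=1$. We exclude for now those $\zeta$ for which the integrand has a pole on that line. Put

$$\Phi_\pm(\zeta)=\sum_{m\ge0}D\big(\zeta\pm(2m+1)\pi i\big)-I_\pm(\zeta).$$

The sums are finite. The poles of the integrand are the points $\psi(\zeta+(2m+1)\pi i)$, $m\in\mathbb Z$. Those to the right of the line have residues $-D(\zeta+(2m+1)\pi i)$. The residue theorem and the periodicity of $I_+$ give

$$\Phi_++\Phi_-=-T,\qquad D(\zeta)=\Phi_+(\zeta-\pi i)-\Phi_+(\zeta+\pi i).\tag{14}$$

The function $\Phi_+$ extends analytically to $\{x>x_0,\ \zeta+\pi i\in\Omega_1\}$. Indeed, on that set only a pole with $m\ge1$ can cross the upper half-line. When it does, the jump of $I_+$ cancels the term that enters or leaves the sum. The symmetric statement holds for $\Phi_-$.

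Let $s_x=\psi(x+iY(x))$ and $R(x)=|s_x|$. Thus $s_x$ is the point of the upper half-line at which $\operatorname{Re}\varphi=x$. We claim that

$$|I_\pm(\zeta)|\le CR(x)^C .\tag{15}$$

By symmetry it suffices to treat $I_+$. Write $R=R(x)$ and $\delta=c/R$, with $c$ small.

On the half-line outside the disc $|s-s_x|<\delta$, Lemma 1(c) gives $|\operatorname{Re}\varphi-x|\ge cR^{-4}$. There the integrand is at most
$$CR^4|s|^{-1}\min(1,e^x|s|^{-\beta}).$$
Its integral is at most $CR^4(1+x)\le CR^5$.

On the disc $|s-s_x|\le2\delta$, the function $\varphi$ varies by less than 1. By Koebe's distortion theorem, its difference quotients there are comparable in modulus to $|\varphi'(s_x)|\ge c/R$. The disc thus contains at most one pole. If it contains none, the denominator is at least $cR^{-2}$ on the remaining segment of length $2\delta$. If it contains one, replace that segment by the semicircle on the side away from the pole. The point of this semicircle nearest to the pole is an endpoint, where $|\operatorname{Re}\varphi-x|\ge cR^{-4}$. The denominator is therefore at least $cR^{-4}$ on the semicircle. This proves (15).

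*Step 3: joining the halves.* Consider the bounded open set

$$\mathcal D=\{\zeta:\ x>x_0,\ \zeta\pm\pi i\in\Omega_1,\ |s^*(\zeta)|<\sigma\},$$

which may be empty. By (2), its points with $|y|\le1$ satisfy $x\le\varphi(C\sigma)$. Since $N\ge c$, we can fix $K$ so that these points satisfy $x\le\varphi(\sigma')-2$. Define

$$A(\zeta)=\frac1{2\pi i}\int_{-\infty}^{\varphi(\sigma')-1}\frac{T(\xi)\,d\xi}{\xi-\zeta}.$$

By (13), $|A|\le C$ on $\mathcal D\setminus\mathbb R$. (For $\zeta$ close to the axis, indent the path by a semicircle of radius $1/2$.) The jump of $A$ across the axis is $T$. By (14), the function

$$\Phi=\begin{cases}\ \ \Phi_++A,&y>0,\\-\Phi_-+A,&y<0\end{cases}$$

therefore extends analytically to $\mathcal D$.

On $\mathcal D$ we have $x\le C\sigma$ and $R(x)\le Ce^{x/\beta}$. The sum occurring in $\Phi$ has at most $Y(x)\le CR(x)^2$ terms. By Lemma 1(d), each is at most $Ce^{\alpha\sigma}$. Hence $|\Phi|\le e^{C\sigma}$.

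There are two kinds of boundary point of $\mathcal D$ other than those with $|s^*|=\sigma$.

* Near $x=x_0$, we have $|\Phi|\le C$.
* At a point where $|y|+\pi=Y(x)$, we have $|s^*|=R(x)$. Near such a point the sum has just one term, and that term is bounded. So $\limsup|\Phi|\le CR(x)^C$, by (15).

Consequently, for a suitable constant $C_1$, the subharmonic function

$$V=\max\Big(0,\ \log|\Phi|-C_1\log\big|\psi(\zeta+\pi i)\,\psi(\zeta-\pi i)\big|-C_1\Big)$$

is at most $C\sigma$ and tends to zero at boundary points of both kinds. Extended by zero, it is subharmonic on $\{\zeta\pm\pi i\in\Omega,\ |s^*|<\sigma\}$.

*Step 4: the maximum principle.* Let $M$ be the supremum of $V$ over the points with $|s^*|\le r$, or zero if there are none. We show that $M\le C$.

If $\ell=\infty$, some circle $|s|=b$ with $r\le b\le\sigma$ misses $W$. Since $\operatorname{Im}\varphi$ is strictly increasing along that circle, no point of $\overline{\mathcal D}$ has $|s^*|=b$. The maximum principle on the part of $\mathcal D$ where $|s^*|<b$ gives $M=0$.

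If $\ell\le4$, then $M\le C\sigma\le Ce^{\pi\ell/2}\le C$.

Otherwise, transfer $V$ to $\mathcal R$ by (4). It vanishes near the horizontal sides. It is at most $M$ on the left side and at most $C\sigma$ on the right side. On the cross-cut $\operatorname{Re}z=2$ it is therefore at most $M/2+C\sigma e^{-\pi\ell/2}$. Apply the maximum principle to the part of $\mathcal D$ on the inner side of this cross-cut, including all points with $|s^*|\le r$. We obtain $M\le M/2+C$, as required.

By (2), it follows that

$$|\Phi(\zeta)|\le r^C\qquad(\zeta\in\mathcal D,\ |s^*(\zeta)|\le r).\tag{16}$$

*Step 5: proof of* (11). Let $|s|\le cr$ and $\zeta=\varphi(s)$. We may assume that $\operatorname{Re}s>1$ and $x>x_0$, since $\Gamma(s)$ is bounded otherwise. By symmetry and continuity we may also assume that $y>0$, that $y\ne\pi$, and that $I_\pm(\zeta+\pi i)$ are defined.

Let $\zeta'$ be either of the points $\zeta\pm\pi i$. Let $\Phi_*$ denote $\Phi_+$ or $\Phi_-$, according to the sign of $\operatorname{Im}\zeta'$. The point $x+i|\operatorname{Im}\zeta'|+\pi i$ is within $2\pi$ of $\zeta$.

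* If this point lies in $\Omega_1$, then (2) shows, for $c$ small, that $\zeta'\in\mathcal D$ and $|s^*(\zeta')|\le r$. So $|\Phi_*(\zeta')|\le r^C$, by (16).
* If it does not, the sum in $\Phi_*(\zeta')$ is empty, and $R(x)\le C|s|$ by (2). So $|\Phi_*(\zeta')|\le r^C$, by (15).

If $\operatorname{Im}\zeta'<0$, then $y<\pi$. In that case $x\le\varphi(r)$ by (2), and $T(\zeta')$ is bounded by (13). The first identity in (14) thus gives $|\Phi_+(\zeta')|\le r^C$ in every case. The second gives $|D(\zeta)|\le r^C$. Since $\Gamma(s)=D(\zeta)\varphi'(s)$, we have (11).

*Step 6: return to the time domain.* Let $r_1=cr$ be the radius in (11). Extend $g$ by zero, and let $g_\delta$ be its convolution with the Gaussian density of standard deviation $\delta=K_1\sqrt{\log r}/r$. Then

$$g_\delta(t)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\Gamma(s)\,e^{-st+\delta^2s^2/2}\,ds .$$

Let $t\ge0$, and move the part of the path with $|\operatorname{Im}s|\le r_1/2$ to the line $\operatorname{Re}s=r_1/4$.

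On the two horizontal segments, and on what remains of the imaginary axis, $\operatorname{Re}s^2\le-c|s|^2\le-cr^2$. These parts contribute $O(1/r)$ if $K_1$ is large. The vertical segment contributes at most
$$r^C\exp\big(-tr_1/4+\delta^2r_1^2/32\big).$$
This is $O(1/r)$ when $t\ge\epsilon:=K_2(\log r)/r$ and $K_2$ is large.

The extended $g$ is Lipschitz except for a possible jump at $\alpha$. For $\epsilon\le t\le\alpha-\epsilon$ we therefore have
$$|g(t)-g_\delta(t)|\le\delta+\alpha e^{-\epsilon^2/(2\delta^2)}\le C\epsilon ,$$
again if $K_2$ is large. Hence $|g|\le C\epsilon$ on that interval, and by the Lipschitz condition on all of $[0,\alpha]$. Thus $\rho_p\le C(\log r)/r$, and (5) completes the proof. □

### A.5. *Proofs of Theorem 2 and Corollary 1.*

Put
$$J(\sigma)=\int_1^\sigma\frac{db}{bN(b)},\qquad S(p)=\sum_{j\le p}\frac1{\lambda_j}.$$
Compare $S(p)$ with $\int dn(\sigma)/\sigma$ and integrate by parts. Since $n(\sigma)/\sigma=1/N(\sigma)$ is bounded,

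$$S(p)=J(\lambda_p)+O(1).\tag{17}$$

*The case of finite $d$.* Here $\lambda_j\sim dj$. By Vitali's theorem, $N(e^{t+i\theta})\to d$ locally uniformly for $|\theta|<\pi/2$.

If $d\le2$, then $\theta_0\to\pi/2$, and (3) gives $\sigma_r=r^{1+o(1)}$. If $d>2$, then $\theta_0\to\pi/d$ and $\theta_0'\to0$. In that case
$$\frac\pi2\ell(r,\sigma)=\Big(\frac1{1-2/d}+o(1)\Big)\log\frac\sigma r ,$$
and so $\sigma_r=r^{d/2+o(1)}$.

In both cases $P(r)=r^{\max(1,d/2)+o(1)}$, and Theorem 1 gives $E_p=p^{-\min(1,2/d)+o(1)}$. This is the asserted formula.

*The case $d=\infty$.* Since $\operatorname{Re}N>0$, the Schwarz–Pick lemma gives $N(e^{t+i\theta})=N(e^t)(1+O(\theta))$ for $|\theta|\le1$. Hence $\theta_0(t)\sim\pi/N(e^t)$ and $\theta_0'=O(\theta_0)$. By (3), as $r\to\infty$ and uniformly for $\sigma>r$,

$$\frac\pi2\,\ell(r,\sigma)=\log\frac\sigma r+(2+o(1))\big(J(\sigma)-J(r)\big).\tag{18}$$

If $J$ is bounded, then $P(r)=\infty$ for large $r$. By Theorem 1(i), (5) and (17), both $\log(1/E_p)$ and $S(p)$ are bounded.

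Suppose that $J$ is unbounded. Since $J(r)=o(\log r)$, (18) gives $2J(\sigma_r)\sim\log r$. Therefore
$$2S(P(r))\sim\log r .$$
Because $\lambda_j/j\to\infty$, we also have $S(Kp)-S(p)=O(\log K)$, uniformly for $K\ge2$.

Fix $0<\gamma<1$ and let $p$ be large. If $\log r=(2+\gamma)S(p)$, then $S(P(r))>S(p\log^3r)$, so Theorem 1(i) applies. If $\log r=(2-\gamma)S(p)$, then $S(P(r))<S(p/C)$, so Theorem 1(ii) applies. Thus $\log(1/E_p)\sim2S(p)$. Since $\lambda_j>2j$ for large $j$, Theorem 2 follows. □

For the corollary, we use the equivalence established in Section A.2.

Harnack's inequality gives $\operatorname{Re}N(e^{t+i\theta})\le CN(e^t)$ for $|\theta|\le1$. Together with $N\ge c$, this shows that $\theta_0(t)\ge c/N(e^t)$ for $t\ge0$. By (3),
$$\frac\pi2\ell(r,\sigma)\ge\log\frac\sigma r+c\big(J(\sigma)-J(r)\big).$$
If $\sum1/\lambda_j$ diverges, then $J$ is unbounded. So $P(r)$ is finite for every large $r$, and $E_p\to0$.

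If the series converges, then $J$ is bounded, and
$$\frac1{N(\sigma)}=\frac{n(\sigma)}\sigma\le\int_\sigma^\infty\frac{n(b)}{b^2}\,db=J(\infty)-J(\sigma)\longrightarrow0 .$$
Theorem 2 then applies with $d=\infty$, and shows that $E_p$ is bounded away from zero. □

### A.6. *Comments concerning Examples 1–4.*

Replacing $h$ by $e^{-\mu t}h$ replaces each $h_j$ by $e^{-\mu t}h_j$. For functions on $[0,\alpha]$ that vanish at zero, multiplication by $e^{\pm\mu t}$ changes the Lipschitz constant and the sup norm by bounded factors. The proof of (5) did not use admissibility. It follows that this damping changes $E_p$ only by factors independent of $p$.

*Example 1.* Near infinity, $-H'/H=d/s+\sum_{k\ge2}c_ks^{-k}$, with real $c_k$. Therefore
$$\operatorname{Im}\frac{H'(s)}{H(s)}=\big(d+O(1/|s|)\big)\frac{\operatorname{Im}s}{|s|^2}.$$
For large $\mu$, the function $H(\mu+s)$ has no zeros or poles in $\overline\Pi$. Its gain decreases, with logarithmic slope tending to $-d$. Thus $e^{-\mu t}h$ is admissible, and $N\to d$.

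*Examples 2 and 3.* Let $H=\prod_k(1+s/a_k)^{-1}$, where $a_k>0$ and $\sum1/a_k<\infty$. Then $h$ is the density of a convergent sum of independent exponential random variables. Each factor is outer and has decreasing gain. By monotone convergence, $h$ is admissible. Also,
$$N(\sigma)=\sum_k\frac{\sigma}{\sigma+a_k}.$$

In Example 2, $N(\sigma)\sim\log\sigma/\log b$. Hence $\lambda_j\sim j\log j/\log b$ and $S(p)\sim\log b\,\log\log p$.

In Example 3, $N(\sigma)\sim\log\sigma\,\log\log\sigma$. Hence $\lambda_j\sim j\log j\,\log\log j$ and $S(p)\sim\log\log\log p$.

*Example 4.* Here $h(t)=(4\pi t^3)^{-1/2}e^{-1/(4t)}$. The function $H$ is outer, with gain $e^{-\sqrt{\omega/2}}$, and $n(\sigma)=2\sqrt\sigma$. Corollary 1 applies.
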